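\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,bbm,graphicx,tikz}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwInitialize}{Initialize}
\newcommand*\circled[1]{\tikz[baseline=(char.base)]{\node[shape=circle,draw,inner sep=1.5pt] (char) {#1};}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\ind{\mathbbm{1}}
\def\tO{\tilde{\mathcal{O}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Attainable Regret Bounds for Adversarial Bandits\\ with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with $n$ arms whose losses have unknown size and arbitrary sign. Up to logarithmic factors, we characterize all attainable regret bounds that are monotone, order-independent functions of the norms $\|\ell_t\|_\infty$ and of the norms of the negative parts. Every guarantee on non-negative losses determines an explicit price for negative losses. Our algorithm \texttt{UMAB-B} pays at most this price, with high probability and against an adaptive adversary. Every algorithm with that guarantee pays at least half of it, for every prescribed list of magnitudes, even in expectation against an oblivious adversary. Two special cases improve the two general-loss bounds of Chen and Zhang, by polynomial factors on some sequences. One of them is the bound $\tO\big(\sqrt{n\sum_t(\|\ell_t\|_\infty+\|\ell_t\|_\infty^3)}\big)$, in which both exponents are optimal.
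\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem \cite{ACFS02}, the player is usually told the range of the losses. Without this information, the sign of the losses matters. For non-negative losses, Chen and Zhang \cite{CZ23} obtain regret $\tO(\sqrt{n\sum_t\|\ell_t\|_\infty^2})$. For general losses, their main theorem gives two incomparable bounds, shown in Table~\ref{tab}. Each has a term in which the size of a single extreme loss multiplies a quantity that grows over the whole game. The other bounds in the table share this feature.

It is natural to ask how much of this term is needed. Since the known bounds are incomparable, a full answer has to describe a family of bounds:
\begin{center}
Which regret bounds, expressed through the \textbf{sizes of the losses}, are attainable\\ when those sizes are \textbf{unknown}?
\end{center}

\begin{table}[t]
\centering
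\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{
\begin{tabular}{||c|c|c||}
\hline
\textbf{Algorithm} & \textbf{High probability} & \textbf{Regret, up to logarithms}\\
\hline\hline
\cite{HS23} & No & $\ell_\infty\sqrt{nT}$\\
\cite{CZ24} & Yes & $\ell_\infty\sqrt{nT}$\\
\cite{PA22} Adaptive & No & $\sqrt{n\sum_t\|\ell_t\|_2^2}+\ell_\infty\sqrt{n\sum_t\|\ell_t\|_1}$\\
\cite{CZ23} Non-Adaptive & No & $\sqrt{n\sum_t a_t^2}+\ell_\infty^-\sqrt{nT}+n^2\ell_\infty$\\
\cite{CZ23} Adaptive & No & $\sqrt{n\sum_t(a_t+a_t^2)}+\ell_\infty\sqrt{n\sum_t a_t}+n^2\ell_\infty$\\
\hline
\textbf{Corollary~\ref{cor:up}(i)} & Yes & $\sqrt{n\sum_t a_t^2}+\text{the sum of the $\sqrt{nT}$ largest $b_t$}$\\
\textbf{Corollary~\ref{cor:up}(ii)} & Yes & $\sqrt{n\sum_t(a_t+a_t^2+b_t^3)}$\\
\textbf{Theorems~\ref{thm:up}--\ref{thm:char}} & Yes & $F_f(a)+P_f(a,b)$ for every budget $f$, with a matching lower bound\\
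\hline
\end{tabular}}
\caption{Regret for signed losses of unknown size, when $T\ge n$. Here $a_t=\|\ell_t\|_\infty$, and $b_t$ is the negative part of the best arm's loss in round $t$.}
\label{tab}
\end{table}

We answer this question up to logarithmic factors.
\begin{enumerate}
\item We give an algorithm, \texttt{UMAB-B}, whose input is a \underline{B}udget $f(\epsilon,\tau)$. This is the regret the user accepts on $\tau$ rounds of non-negative losses of size $\epsilon$. On arbitrary losses, its regret is a polylogarithmic multiple of the budget plus an explicit price $P_f$ for negative losses. Only the comparator's negative losses are charged (Theorem~\ref{thm:up}).
\item We show that no algorithm that stays within the budget can pay less than $P_f/2$. This holds for every budget and every list of magnitudes (Theorem~\ref{thm:low}). It yields a criterion for a bound to be attainable, and shows that \texttt{UMAB-B} matches the guarantee of any other algorithm on all lists of magnitudes at once (Theorem~\ref{thm:char}).
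\item Two simple budgets improve the two general-loss bounds of \cite{CZ23} (Corollary~\ref{cor:up}). The lower bound shows that these improvements are tight, and that the non-negative bound of \cite{CZ23} cannot hold for signed losses (Corollary~\ref{cor:low}).
\end{enumerate}

\section{Problem Setup and Related Works}
Let $n\ge2$, write $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex. For $x\in\R_+^T$, let $x_{(1)}\ge\dots\ge x_{(T)}$ be its sorted entries, and put $\|x\|_{(r)}=\sum_{i\le\min(r,T)}x_{(i)}$. We write $x\preceq x'$ if $x_{(i)}\le x'_{(i)}$ for all $i$. A pair $(\epsilon,\tau)\in(0,\infty)\times[T]$ \emph{fits} $x$ if $\epsilon\le x_{(\tau)}$. The vector $\mathbf 1_{[\tau]}\in\R^T$ consists of $\tau$ ones followed by zeros. Empty maxima are $0$. The notation $\tO$ hides only constants and powers of $\log(nT/\delta)$.

\paragraph{Adversarial Multi-armed Bandit:}
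In round $t\in[T]$, the adversary chooses $\ell_t\in\R^n$ and the player chooses $\p_t\in\Delta_n$. The player then draws $k_t\sim\p_t$ and sees only $\ell_{t,k_t}$. An adaptive adversary may use $k_1,\dots,k_{t-1}$, while an oblivious one fixes the sequence in advance. The regret against arm $k$ and, for a fixed sequence, the pseudo-regret are
\[
R_T(k)=\sum_{t=1}^T(\ell_{t,k_t}-\ell_{t,k}),\qquad \mathcal R_T=\max_{k\in[n]}\E[R_T(k)].
\]
We measure the losses by
\[
a_t=\|\ell_t\|_\infty,\qquad b_t^k=\max(-\ell_{t,k},0),
\]
and call $b_t^k$ the \emph{gain} of arm $k$. Thus $\ell_\infty=\max_ta_t$ and $\ell_\infty^-=\max_{t,k}b_t^k$. Against an adaptive adversary, $a$ and $b^k$ denote the realized vectors.

\subsection{Related Works}
\paragraph{Scale-free algorithms:}
With full information, the regret can scale with $\sqrt{\sum_ta_t^2}$ regardless of sign \cite{REGK14,OP18}. With bandit feedback, the worst-case rate $\tO(\ell_\infty\sqrt{nT})$ is due to Hadiji and Stoltz \cite{HS23}, and \cite{GG21} treats more general comparators. Putta and Agrawal \cite{PA22} gave data-dependent bounds, which \cite{CZ23} sharpened. Later, \cite{CZ24} removed the logarithms from the worst-case expected regret and gave a worst-case high-probability bound.

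\paragraph{Adaptive algorithms:}
When the range is known, bounds in terms of small losses, variance and path length are available \cite{WL18,BCL18,Zha26}, and \cite{LLWZ20} obtains data-dependent bounds with high probability. These algorithms use the range to keep their updates stable.

\paragraph{Lower bounds:}
We use Theorem 5.1 of \cite{ACFS02}: every algorithm has pseudo-regret at least $\frac1{20}\min(\tau,\sqrt{n\tau})$ on some sequence of $\tau$ vectors in $[0,1]^n$. The closest predecessor of our lower bound is the trade-off in \cite{HS23} between distribution-free and distribution-dependent rates for stochastic bandits of unknown range. We borrow their idea of placing rare, large rewards on an arm that is seldom played.

\section{Algorithm and Analysis}
Our upper and lower bounds use the same two quantities.

\begin{definition}
A \emph{budget} is a function $f:(0,\infty)\times[T]\to(0,\infty)$ that is non-decreasing in each argument and satisfies
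\[
f(\epsilon,\tau)\ge f_0(\epsilon,\tau):=\epsilon\min(\tau,\sqrt{n\tau}).
\]
For $a,b\in\R_+^T$, an integer $r\ge1$ is \emph{concealable} if some pair $(\epsilon,\tau)$ fits $a$ and satisfies
\begin{align}\label{eq:conceal}
r\le\tau,\qquad 32f(\epsilon,\tau)\le\frac{n\epsilon\tau}{r},\qquad 32f(\epsilon,\tau)\le n\,b_{(r)}.
\end{align}
The budget available on $a$ and the \emph{price} of $b$ are
\[
F_f(a)=\max\{f(\epsilon,\tau):(\epsilon,\tau)\text{ fits }a\},\qquad
P_f(a,b)=\max\{\|b\|_{(r)}:r\text{ is concealable}\}.
\]
\end{definition}
Both are monotone under $\preceq$, and $P_f(a,0)=0$. To interpret \eqref{eq:conceal}, suppose that all arms but one lose $\epsilon$ for $\tau$ rounds. A player with regret $f$ can visit a typical bad arm about once in $n\epsilon\tau/f$ rounds. The second condition says that $r$ gains on that arm are likely to be missed. The third says that these gains outweigh a deficit of order $rf/n$, which is enough to make visits so rare.

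\subsection{Upper bound}
Like \texttt{UMAB-G} of \cite{CZ23}, Algorithm~\ref{alg} runs Follow-the-Regularized-Leader (FTRL) with a log-barrier on clipped losses. It samples directly from the FTRL distribution. Under a barrier of weight $w$, an arm whose estimated loss trails by a large amount $z$ has probability about $w/z$. We can therefore control exploration through the weights, and we make them as large as the budget allows.

The difficulty is that $F_f(a)$ is unknown. The observed losses may be far smaller than $a$, and $f$ has no regularity beyond monotonicity. The algorithm therefore tests which pairs fit $a$. Let $\mathcal E=\{2^i\upsilon:i\in\mathbb Z\}$, where $\upsilon$ is the magnitude of the first non-zero observed loss; until then $\mathcal E$ is empty. With $\ell'$ the clipped losses and $L$ as in Algorithm~\ref{alg}, a pair $(\epsilon,\tau)\in\mathcal E\times[T]$ is \emph{certified after round $t$} if some arm $k$ satisfies
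\begin{align}\label{eq:test}
\sum_{s\le t}\ind\big(k_s=k,\ \epsilon\le|\ell'_{s,k}|<2\epsilon\big)\min\Big(\frac1{p_{s,k}},\frac\tau L\Big)\ge3\tau.
\end{align}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwInput{Budget $f$, horizon $T$, confidence $\delta\in(0,1)$}
\KwInitialize{$L=\lceil\log_2(4nT^2/\delta)\rceil$, $\Lambda=864L^2$, $\alpha_1=\phi_1=0$, $M_{1,k}=Z_{0,k}=G_{0,k}=0$}
\For{$t=1,\dots,T$}{
Set $\beta_t=\alpha_t+\sum_kM_{t,k}+32\phi_t$, thresholds $c_{t,k}=\beta_t/n+M_{t,k}$, and weights $w_{t,k}=\Lambda c_{t,k}$\;
Set $\p_t=\arg\min_{\p\in\Delta_n}\big(\langle G_{t-1},\p\rangle+\sum_kw_{t,k}\ln(1/p_k)\big)$\;
Draw $k_t\sim\p_t$, observe $\ell_{t,k_t}$, and put $y_t=|\ell_{t,k_t}|$\;
With $\ell'_{t,k}$ the projection of $\ell_{t,k}$ onto $[-c_{t,k},c_{t,k}]$, form
$\hat\ell_{t,k}=\frac{\ind(k_t=k)}{p_{t,k}}\ell'_{t,k}$ and $\tilde\ell_{t,k}=\hat\ell_{t,k}\big(1-\frac{\ell'_{t,k}}{2c_{t,k}}\big)$\;
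Set $Z_{t,k}=\max(Z_{t-1,k},\,w_{t,k}/p_{t,k})$ and $G_{t,k}=G_{t-1,k}+\tilde\ell_{t,k}-\frac18(Z_{t,k}-Z_{t-1,k})$\;
Set $\alpha_{t+1}=\alpha_t+\min(y_t,\,ny_t^2/\alpha_t)$ and $M_{t+1,k}=\max(M_{t,k},\,2b_t^k\ind(k_t=k))$\;
Set $\phi_{t+1}=\max\{f(\epsilon,\tau):(\epsilon,\tau)\text{ is certified after round }t\}$\;
}
\caption{\texttt{UMAB-B}: Unbounded Adversarial Bandits with a Budget}
\label{alg}
\end{algorithm}

We have $\alpha_t=\beta_t=0$ as long as all earlier observations are zero, and both are positive afterwards. When $\beta_t=0$, we take $\p_t$ uniform, $\tilde\ell_t=0$ and $\alpha_{t+1}=y_t$. The quantities $\alpha,\phi,\beta,M,c,w,Z$ are all non-decreasing in $t$.

\begin{theorem}\label{thm:up}
There is an absolute constant $C$ such that, for every budget $f$ and every adaptive adversary, Algorithm~\ref{alg} satisfies with probability at least $1-\delta$
\[
R_T(k)\le P_f(a,b^k)+CL^4F_f(a)\qquad\text{for all }k\in[n].
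\]
The bound remains true with $b^k$ replaced by $\bar b^k$, where $\bar b_t^k=b_t^k\ind(b_t^k>c_{t,k})$.
\end{theorem}

On a fixed sequence, $R_T(k)\le2T\ell_\infty$ and $\ell_\infty\le F_f(a)$. Taking $\delta=1/(2T)$ therefore gives the same bound on $\mathcal R_T$, with $k$ the best arm and $C+1$ in place of $C$.

\begin{corollary}\label{cor:up}
Let $T_0$ be the number of rounds with $\ell_t\ne0$. Each bound below holds for all $k$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For $f(\epsilon,\tau)=\epsilon\sqrt{n\tau}$,
\[
R_T(k)\le\tO\Big(\sqrt{n\textstyle\sum_t\|\ell_t\|_\infty^2}\Big)+\|b^k\|_{(\sqrt{nT_0})}.
\]
\item[(ii)] For $f(\epsilon,\tau)=\sqrt{n\tau(\epsilon+\epsilon^2)}$,
\[
R_T(k)\le\tO\Big(\sqrt{n\textstyle\sum_t(\|\ell_t\|_\infty+\|\ell_t\|_\infty^2)}\Big)+\sqrt{n\textstyle\sum_t(b_t^k)^3}.
\]
\end{enumerate}
\end{corollary}

The final terms in (i) and (ii) are at most $\ell_\infty^-\sqrt{nT}$ and $\ell_\infty^-\sqrt{n\sum_ta_t}$, respectively. So the corollary implies both bounds in Theorem 2 of \cite{CZ23}, without the term $n^2\ell_\infty$. The improvement can be polynomial. Fix $n$, and let $a_t=1$ except for one round that contains a loss $-T^{1/3}$. All the earlier bounds in Table~\ref{tab} are then of order $T^{5/6}$, while (i) and (ii) are $\tO(\sqrt T)$.

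\paragraph{Proof sketch of Theorem~\ref{thm:up}}
Write $F=F_f(a)$. We work on an event $\Omega_0$ of probability at least $1-\delta$, defined in Lemma~\ref{lem:event}, and split the regret as
\begin{align}\label{eq:split}
R_T(k)=\underbrace{\sum_t\ell_{t,k_t}-G_{T,k}}_{\circled{1}}
+\underbrace{G_{T,k}-\sum_t\ell'_{t,k}}_{\circled{2}}
+\underbrace{\sum_t(\ell'_{t,k}-\ell_{t,k})}_{\circled{3}}.
\end{align}
The complete proof is in Appendix~\ref{app:up}.

\textbf{Bounding \circled{1}}:
The increments of $\alpha_t$ pay for the stability of FTRL and for clipping the player's own losses. The remaining cost is proportional to the total barrier weight. Since certified pairs fit $a$, the budget controls this weight.
\begin{lemma}\label{lem:ftrl}
On $\Omega_0$, $\sum_t\ell_{t,k_t}-G_{T,k}\le\alpha_{T+1}+10L\Lambda\beta_T$ for every $k$.
\end{lemma}
\begin{lemma}\label{lem:budget}
On $\Omega_0$, we have $\|a\|_{(n)}\le LF$, $\alpha_{T+1}\le LF$ and $\beta_T\le35LF$.
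\end{lemma}

\textbf{Bounding \circled{2}}:
Arm $k$ receives a total bonus of $Z_{T,k}/8$. This exceeds the upward deviation of its loss estimate, so the term is non-positive on $\Omega_0$.

\textbf{Bounding \circled{3}}:
This term comes from the comparator's gains above its threshold. The main step is to show that an arm becomes unlikely only after a pair has been certified that accounts for its small probability.
\begin{lemma}\label{lem:explore}
On $\Omega_0$, whenever $p_{t,k}<1/(8n)$, there is a pair $(\epsilon,\tau)$ that fits $a$ and satisfies
\[
32f(\epsilon,\tau)\le\beta_t,\qquad p_{t,k}\ge\frac{2L\beta_t}{n\epsilon\tau}.
\]
\end{lemma}
One observed gain lifts the arm's threshold above that gain. So if $r$ large gains are clipped, one of them occurs in a round with $p_{t,k}\le2L/r$. The pair supplied by Lemma~\ref{lem:explore} for that round satisfies \eqref{eq:conceal}.
\begin{lemma}\label{lem:clip}
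On $\Omega_0$, $\sum_t(\ell'_{t,k}-\ell_{t,k})\le P_f(a,\bar b^k)+17L^2F$ for every $k$.
\end{lemma}

\subsection{Lower bound and characterization}
Here $a$ and $b$ are prescribed vectors in $\R_+^T$ with $b\preceq a$. Let $\mathcal L(a,b)$ be the set of fixed loss sequences with
\[
(\|\ell_t\|_\infty)_{t\in[T]}\preceq a,\qquad\big(\max\nolimits_kb_t^k\big)_{t\in[T]}\preceq b.
\]
An algorithm \emph{respects} $f$ if, for all $(\epsilon,\tau)$, it has $\mathcal R_T\le f(\epsilon,\tau)$ on $\mathcal L(\epsilon\mathbf 1_{[\tau]},0)$. This requirement concerns only non-negative losses. The algorithm may know $T$.

\begin{theorem}\label{thm:low}
If an algorithm respects a budget $f$, then for all $b\preceq a$ there is a sequence in $\mathcal L(a,b)$ on which $\mathcal R_T\ge\frac12P_f(a,b)$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:low}}
Let $r$ be concealable. We give all arms but one a total deficit of $8rf/n$. To respect $f$, the player must leave some arm nearly unobserved on some set of $r$ rounds. We place the $r$ largest entries of $b$ there as gains. The complete proof is in Appendix~\ref{app:low}.

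\medskip
A \emph{regret bound} is a function $B(a,b)\in[0,\infty)$, defined for $b\preceq a$ and monotone under $\preceq$ in both arguments. It is \emph{attainable} if a single algorithm has $\mathcal R_T\le B(a,b)$ on $\mathcal L(a,b)$ for all $b\preceq a$. All the regret bounds proved in \cite{CZ23} are functions of this kind.

\begin{theorem}\label{thm:char}
Let $B$ be a regret bound, and put $f_B(\epsilon,\tau)=20B(\epsilon\mathbf 1_{[\tau]},0)$. If $B$ is attainable, then
\begin{align}\label{eq:criterion}
f_B\ge f_0\qquad\text{and}\qquad P_{f_B}(a,b)\le2B(a,b)\quad\text{for all }b\preceq a.
\end{align}
Conversely, suppose \eqref{eq:criterion} holds. Then against every adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg} with budget $f_B$ has $R_T(k)\le(2+20CL^4)B(a,b^k)$ for all $k$.
\end{theorem}

In particular, take any algorithm and let $B(a,b)$ be its worst pseudo-regret on $\mathcal L(a,b)$. One instance of \texttt{UMAB-B} then matches $B$ for all $(a,b)$ up to a factor $\mathcal O(L^4)$. For these bounds, adaptive adversaries and high probability therefore cost only logarithmic factors. We also obtain converses to Corollary~\ref{cor:up}.

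\begin{corollary}\label{cor:low}
\begin{enumerate}
\item[(i)] Let $T\ge n$ and $\gamma\ge1$. Suppose an algorithm has $\mathcal R_T\le\gamma\sqrt{n\sum_t\|\ell_t\|_\infty^2}$ on non-negative losses. For every $a$ with positive entries and every $b\preceq a$, it has
$\mathcal R_T\ge\frac12\|b\|_{(\sqrt{nT}/(32\gamma))}$
on some sequence in $\mathcal L(a,b)$. If its guarantee also holds for signed losses, then $\gamma=\Omega((T/n)^{1/6})$.
\item[(ii)] Fix $n$ and $0<q\le2\le q'$. Pseudo-regret $T^{o(1)}\sqrt{n\sum_t(\|\ell_t\|_\infty^q+\|\ell_t\|_\infty^{q'})}$ is attainable for signed losses if and only if $q\le1$ and $q'\ge3$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
Once a guarantee on non-negative losses is chosen, its best extension to signed losses is determined up to logarithmic factors, and \texttt{UMAB-B} attains it. The result has two limits. First, we have not optimized the factor $CL^4$, and for the worst-case rate $\ell_\infty\sqrt{nT}$ alone, \cite{CZ24} remains better by logarithmic factors. Second, the characterization does not cover bounds that exploit the order of the rounds or sparsity across arms. We leave both for future work.

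\begin{thebibliography}{LLWZ20}
\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[ALNS17]{ALNS17} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[BCL18]{BCL18} S.~Bubeck, M.~Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem[Cut19]{Cut19} A.~Cutkosky. Artificial constraints and hints for unbounded online learning. \emph{COLT}, 2019.
\bibitem[CZ23]{CZ23} M.~Chen and X.~Zhang. Improved algorithms for adversarial bandits with unbounded losses. arXiv:2310.01756, 2023.
\bibitem[CZ24]{CZ24} M.~Chen and X.~Zhang. Scale-free adversarial reinforcement learning. \emph{COLT}, 2024. arXiv:2403.00930.
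\bibitem[GG21]{GG21} K.~Gokcesu and H.~Gokcesu. Generalized translation and scale invariant online algorithm for adversarial multi-armed bandits. arXiv:2109.09212, 2021.
\bibitem[HS23]{HS23} H.~Hadiji and G.~Stoltz. Adaptation to the range in $K$-armed bandits. \emph{JMLR}, 2023. arXiv:2006.03378.
\bibitem[LLWZ20]{LLWZ20} C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.
\bibitem[Neu15]{Neu15} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[OP18]{OP18} F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 2018.
\bibitem[PA22]{PA22} S.~R.~Putta and S.~Agrawal. Scale-free adversarial multi armed bandits. \emph{ALT}, 2022. arXiv:2106.04700.
\bibitem[REGK14]{REGK14} S.~de~Rooij, T.~van~Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 2014.
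\bibitem[WL18]{WL18} C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[Zha26]{Zha26} M.~Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.
\bibitem[ZL22]{ZL22} J.~Zimmert and T.~Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Additional Discussion about closely related works}
\subsection{Origin of the techniques}
Combining log-barrier FTRL with a growing clipping threshold follows \cite{CZ23}; for clipping under full information, see \cite{Cut19}. Bounding the clipping error by the waiting time for a large observation, one dyadic scale at a time, is the argument of \cite{CZ24}. The recursion for $\alpha_t$ is modelled on \cite{REGK14,OP18}, and the quadratic correction in $\tilde\ell_t$ comes from the Prod inequality of \cite{CMS07}. Arm-dependent barrier weights, and compensation when an arm reaches a record low probability, appear in \cite{ALNS17,WL18}. Such compensation is used for high-probability bounds in \cite{LLWZ20}, and \cite{ZL22} implements it through a bias in FTRL. Truncating the weights in \eqref{eq:test} plays the role of implicit exploration \cite{Neu15}.

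The new elements are the price $P_f$, the use of certified pairs to set the regularizer, and Lemma~\ref{lem:explore}, which converts a small sampling probability into a hard instance for every algorithm that respects $f$.

\subsection{Further comparison to \cite{CZ23}}
\textbf{Scale invariance.} With the budget of Corollary~\ref{cor:up}(i), multiplying all losses by a positive constant leaves every $\p_t$ unchanged. In \cite{CZ23} this property is obtained for non-negative losses.

\textbf{Unknown horizon.} The adaptive version of \texttt{UMAB-G} does not use $T$. For the budgets of Corollary~\ref{cor:up} we can also avoid it, by restarting with horizon $2^j$ and confidence $\delta2^{-j}$ for $j\ge1$. The magnitudes in each epoch, padded with zeros, are dominated by those of the whole game. Hence the bounds grow by a factor $\mathcal O(\log T)$.

\textbf{Late gains.} Suppose that $\tau\ge n$ losses observed before round $t$ have magnitude at least $\epsilon$. Then $\alpha_t\ge\tau\min(\epsilon,n\epsilon^2/\alpha_t)$, so $\alpha_t\ge\epsilon\sqrt{n\tau}$. By the last sentence of Theorem~\ref{thm:up}, later gains of size up to $\epsilon\sqrt{\tau/n}$ do not enter the price at all.

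\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
\subsection{Main proof and statement of technical lemmas}
We use the notation
\[
z_{t,k}=\frac{w_{t,k}}{p_{t,k}},\qquad W_t=\sum_kw_{t,k},\qquad Z_t=\max_kZ_{t,k},\qquad A_t=\max_k\sum_{s<t}|\hat\ell_{s,k}|.
\]
The definitions give
\begin{align}\label{eq:basic}
W_t\le2\Lambda\beta_t,\quad w_{t,k}\ge\frac{\Lambda\beta_t}{n},\quad|\hat\ell_{t,k}|\le\frac{z_{t,k}}\Lambda,\quad\tilde\ell_{t,k}\le\hat\ell_{t,k},\quad|\tilde\ell_{t,k}|\le\frac32|\hat\ell_{t,k}|.
\end{align}
If $\beta_t>0$, then $\p_t$ has positive entries, and its optimality yields a number $\mu_t$ with
\begin{align}\label{eq:kkt}
z_{t,k}=G_{t-1,k}+\mu_t\qquad\text{for all }k.
\end{align}
We also use $L\ge\max(3+\ln T,\,1+\ln n)$, $2^L\ge4nT^2$, and
\begin{align}\label{eq:prod}
\ln(1+x)\ge x-x^2\qquad\text{for }x\ge-1/2.
\end{align}

\begin{lemma}\label{lem:event}
There is an event $\Omega_0$ of probability at least $1-\delta$ on which the following hold.
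\begin{enumerate}
\item[(a)] $p_{t,k_t}\ge2^{-L}$ for every $t$.
\item[(b)] $G_{T,k}\le\sum_t\ell'_{t,k}$ for every $k$.
\item[(c)] Every certified pair $(\epsilon,\tau)$ fits $a$ and has $\tau<T$.
\item[(d)] For every $k$ and every integer $i$ with $2^i\ge b^k_{(1)}/(2T)$, the set
$U_{k,i}=\{t:b_t^k>2^i,\ c_{t,k}<2^{i+1}\}$
satisfies $\sum_{t\in U_{k,i}}p_{t,k}\le2L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:slack}
For every $t\in[T]$, $Z_t\le2W_t+3A_t$. On $\Omega_0$, both $Z_T$ and $\|G_T\|_\infty$ are at most $2^{2L}W_T$.
\end{lemma}

On $\Omega_0$, insert Lemmas~\ref{lem:ftrl}, \ref{lem:budget}, \ref{lem:clip} and \ref{lem:event}(b) into \eqref{eq:split}. This gives
\[
R_T(k)\le LF+350L^2\Lambda F+17L^2F+P_f(a,\bar b^k).
\]
Since $\Lambda=864L^2$ and $\bar b^k\preceq b^k$, Theorem~\ref{thm:up} follows.

\subsection{Proof of technical Lemmas}
\subsubsection{Proof of Lemma~\ref{lem:event}}
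Let $\mathcal F_t$ contain everything determined before $k_t$ is drawn, including $\ell_t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Then $\p_t$, $c_{t,k}$, $Z_{t,k}$ and $\ell'_t$ are $\mathcal F_t$-measurable. We use Ville's inequality for non-negative supermartingales in the following form. If $X_t\in[-\infty,\infty)$ is $\mathcal F_{t+1}$-measurable and $\E_te^{X_t}\le1$ for $t\ge s$, then with probability at least $1-e^{-L}$,
\begin{align}\label{eq:ville}
X_s+\dots+X_t<L\qquad\text{for all }t\in\{s,\dots,T\}.
\end{align}
The adversary can choose among infinitely many scales. We therefore take union bounds over a starting round $s$, and read the relevant scale from $\mathcal F_s$. In each construction below, $X_t=0$ for all $t$ if the stated condition at round $s$ fails.

\textbf{(a)} In each round, the arms of probability below $2^{-L}$ have total probability at most $n2^{-L}$. So (a) fails with probability at most $nT2^{-L}$.

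\textbf{(b)} Fix $k$ and $s$. If $Z_{s,k}>0$, put $i=\lceil\log_2Z_{s,k}\rceil$, $\lambda=\Lambda2^{-i-1}$ and
\[
X_t=\lambda(\tilde\ell_{t,k}-\ell'_{t,k})\ind(Z_{t,k}\le2^i).
\]
When $Z_{t,k}\le2^i$, we have $\lambda\le p_{t,k}/(2c_{t,k})$, and thus $|\lambda\hat\ell_{t,k}|\le1/2$. By \eqref{eq:prod},
\[
\lambda\tilde\ell_{t,k}=\lambda\hat\ell_{t,k}-\lambda\frac{p_{t,k}}{2c_{t,k}}\hat\ell_{t,k}^2\le\lambda\hat\ell_{t,k}-\lambda^2\hat\ell_{t,k}^2\le\ln(1+\lambda\hat\ell_{t,k}).
\]
Hence $\E_te^{X_t}\le(1+\lambda\ell'_{t,k})e^{-\lambda\ell'_{t,k}}\le1$. Assume \eqref{eq:ville} for all $nT$ choices of $(k,s)$.

Rounds with $Z_{t,k}=0$ have $\tilde\ell_{t,k}=\ell'_{t,k}=0$. Divide the others into maximal intervals on which $i=\lceil\log_2Z_{t,k}\rceil$ is constant. Applying \eqref{eq:ville} from the start of an interval shows that it contributes at most $2^{i+1}L/\Lambda$ to $\sum_t(\tilde\ell_{t,k}-\ell'_{t,k})$. These contributions sum to at most $8LZ_{T,k}/\Lambda\le Z_{T,k}/8$. Since $G_{T,k}=\sum_t\tilde\ell_{t,k}-Z_{T,k}/8$, (b) follows.

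\textbf{(c)} Fix $k$, $s$ and $\tau\in[T]$. If $\ell'_{s,k}\ne0$, then $\beta_s>0$, so $\mathcal E$ is already determined. Let $\epsilon\in\mathcal E$ satisfy $\epsilon\le|\ell'_{s,k}|<2\epsilon$, and put
\[
I_t=\ind(\epsilon\le|\ell'_{t,k}|<2\epsilon),\qquad Y_t=I_t\ind(k_t=k)\min\Big(\frac L{\tau p_{t,k}},1\Big),\qquad X_t=Y_t-\frac{2L}\tau I_t.
\]
We have $\E_tY_t\le LI_t/\tau$, and $e^y\le1+2y$ on $[0,1]$. Therefore $\E_te^{X_t}\le1$. Assume \eqref{eq:ville} for all $nT^2$ choices of $(k,s,\tau)$.

Suppose arm $k$ certifies $(\epsilon,\tau)$, and let $s$ be the first round with $\epsilon\le|\ell'_{s,k}|<2\epsilon$. The test \eqref{eq:test} gives $\sum_{t\ge s}Y_t\ge3L$, so \eqref{eq:ville} gives $\sum_{t\ge s}I_t>\tau$. Since $I_t=1$ implies $a_t\ge\epsilon$, (c) follows.

\textbf{(d)} Fix $k$, $s$ and $j\in[T]$. If $b_s^k>0$, put $i=\lceil\log_2b_s^k\rceil-j$. Let $X_t=0$ for $t\notin U_{k,i}$. For $t\in U_{k,i}$, let $X_t=p_{t,k}$ if $k_t\ne k$, and $X_t=-\infty$ otherwise. The event $t\in U_{k,i}$ is $\mathcal F_t$-measurable and $(1-p)e^p\le1$, so $\E_te^{X_t}\le1$. Assume \eqref{eq:ville} for all $nT^2$ choices of $(k,s,j)$.

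Now take $i$ as in (d) with $U_{k,i}$ non-empty, and let $s$ be its first element. Then $2^i<b_s^k\le2T\cdot2^i\le2^{i+T}$, so this $i$ arises from some $j\in[T]$. If arm $k$ is played in a round $t\in U_{k,i}$, then $c_{t',k}\ge2b_t^k>2^{i+1}$ for all $t'>t$. Thus $k$ can be played only in the last round of $U_{k,i}$. Applying \eqref{eq:ville} to the earlier rounds gives $\sum_{t\in U_{k,i}}p_{t,k}\le L+1\le2L$.

The four failure probabilities sum to at most $4nT^22^{-L}\le\delta$.

\subsubsection{Proof of Lemma~\ref{lem:slack}}
Let $s\le t$ have $\beta_s>0$; otherwise $z_{s,k}=0$. Since $\sum_jp_{s,j}z_{s,j}=W_s$, some arm $j$ has $z_{s,j}\le W_s$. By \eqref{eq:basic} and \eqref{eq:kkt}, every $k$ satisfies
\[
z_{s,k}\le W_s+G_{s-1,k}-G_{s-1,j}\le W_t+A_t+\frac32A_t+\frac18Z_t.
\]
Maximizing over $s$ and $k$ gives $\frac78Z_t\le W_t+\frac52A_t$, which implies the first claim.

On $\Omega_0$, Lemma~\ref{lem:event}(a) gives $A_{T+1}\le T2^LW_T/\Lambda\le2^{2L}W_T/\Lambda$. Hence $Z_T\le(2+3\cdot2^{2L}/\Lambda)W_T\le2^{2L}W_T$, and $\|G_T\|_\infty\le\frac32A_{T+1}+\frac18Z_T\le2^{2L}W_T$.

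\subsubsection{Proof of Lemma~\ref{lem:ftrl}}
Let $\Phi(G,w)$ be the infimum of $\langle G,\q\rangle+\sum_jw_j\ln(1/q_j)$ over $\q\in\Delta_n$ with positive entries. It is non-decreasing in $w$. Put $w_0=0$, so that $\Phi(G_0,w_0)=0$.

Consider a round with $\beta_t>0$, and define
\[
u_j=\frac{\tilde\ell_{t,j}}{z_{t,j}},\qquad v_j=\frac{Z_{t,j}-Z_{t-1,j}}{8z_{t,j}}.
\]
Then $|u_j|\le3/(2\Lambda)$ and $0\le v_j\le1/8$. By \eqref{eq:kkt}, $G_{t,j}+\mu_t=z_{t,j}(1+u_j-v_j)$ and
\[
\Phi(G_{t-1},w_t)=-\mu_t+\sum_jw_{t,j}\Big(1+\ln\frac{z_{t,j}}{w_{t,j}}\Big).
\]
For $\zeta,w,q>0$ we have $\zeta q+w\ln(1/q)\ge w(1+\ln(\zeta/w))$. Apply this in each coordinate with $\zeta=G_{t,j}+\mu_t$, and then use \eqref{eq:prod}:
\[
\Phi(G_t,w_t)-\Phi(G_{t-1},w_t)\ge\sum_jw_{t,j}\ln(1+u_j-v_j)\ge\sum_jw_{t,j}(u_j-2u_j^2-2v_j).
\]
Only $j=k_t$ can have $u_j\ne0$. Omitting the indices $(t,k_t)$,
\[
w(u-2u^2)\ge\ell'-\frac{\ell'^2}{2c}-\frac{9\ell'^2}{2\Lambda c}\ge\ell-\max(y_t-c,0)-\frac{\ell'^2}c=\ell-\min\Big(y_t,\frac{y_t^2}c\Big).
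\]
Since $c\ge\alpha_t/n$, the last minimum is at most $\alpha_{t+1}-\alpha_t$. Using $w_t\ge w_{t-1}$, we obtain
\begin{align}\label{eq:step}
\ell_{t,k_t}\le\Phi(G_t,w_t)-\Phi(G_{t-1},w_{t-1})+\alpha_{t+1}-\alpha_t+\frac14\sum_jp_{t,j}(Z_{t,j}-Z_{t-1,j}).
\end{align}
When $\beta_t=0$, \eqref{eq:step} reads $\ell_{t,k_t}\le y_t$, so it holds in every round. If $\beta_T=0$, summing it proves the lemma. Assume now that $\beta_T>0$.

In a round where $Z_{t,j}$ increases, $p_{t,j}=w_{t,j}/Z_{t,j}\le\min(1,w_{T,j}/Z_{t,j})$. Therefore
\[
\sum_tp_{t,j}(Z_{t,j}-Z_{t-1,j})\le\int_0^{Z_{T,j}}\min\Big(1,\frac{w_{T,j}}z\Big)dz=w_{T,j}\Big(1+\ln\frac{Z_{T,j}}{w_{T,j}}\Big)\le3Lw_{T,j}.
\]
The last step uses $Z_{T,j}/w_{T,j}\le2n\,2^{2L}\le2^{3L}$, from \eqref{eq:basic} and Lemma~\ref{lem:slack}.

Finally, let $\q$ mix the point mass on $k$ with the uniform distribution, giving the latter weight $2^{-2L}$. By Lemma~\ref{lem:slack},
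\[
\Phi(G_T,w_T)\le G_{T,k}+2W_T+W_T\ln(n2^{2L})\le G_{T,k}+(2+3L)W_T.
\]
Summing \eqref{eq:step} gives $\sum_t\ell_{t,k_t}-G_{T,k}\le\alpha_{T+1}+5LW_T$. The lemma follows from $W_T\le2\Lambda\beta_T$.

\subsubsection{Proof of Lemma~\ref{lem:budget}}
If $F=0$, all losses vanish and there is nothing to prove. Otherwise, $f\ge f_0$ implies
\[
a_{(i)}\le F/i\quad(i\le n),\qquad na_{(i)}^2/F\le F/i\quad(i>n).
\]
Thus $\|a\|_{(n)}\le(1+\ln n)F\le LF$ and $\sum_t\min(a_t,na_t^2/F)\le(1+\ln T)F$.

If $\alpha_{T+1}>F$, let $s$ be the last index with $\alpha_s\le F$. Then $\alpha_{s+1}\le2F$, and the increment in each round $t>s$ is at most $\min(a_t,na_t^2/F)$. Hence $\alpha_{T+1}\le(3+\ln T)F\le LF$.

The non-zero values $M_{T,k}$ come from different rounds for different arms, so $\sum_kM_{T,k}\le2\|a\|_{(n)}$. Lemma~\ref{lem:event}(c) gives $\phi_T\le F$. Altogether, $\beta_T\le3LF+32F\le35LF$.

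\subsubsection{Proof of Lemma~\ref{lem:explore}}
Since $\p_t$ is not uniform, $\beta_t>0$. By \eqref{eq:basic},
\begin{align}\label{eq:plow}
p_{t,k}\ge\frac{\Lambda\beta_t}{nZ_t}.
\end{align}
So $p_{t,k}<1/(8n)$ forces $Z_t>8\Lambda\beta_t\ge4W_t$. Lemma~\ref{lem:slack} then gives an arm $j$ with $\sum_{s<t}|\hat\ell_{s,j}|\ge Z_t/6$.

Consider the rounds $s<t$ with $k_s=j$. In each of them, $|\ell'_{s,j}|\le|\hat\ell_{s,j}|\le Z_t/\Lambda$. By Lemma~\ref{lem:event}(a), those with $|\ell'_{s,j}|<2^{-2L}Z_t/\Lambda$ contribute at most $T2^{-L}Z_t/\Lambda\le Z_t/12$ to the sum. In the remaining rounds, $|\ell'_{s,j}|$ lies in one of at most $2L+1\le3L$ intervals $[\epsilon,2\epsilon)$ with $\epsilon\in\mathcal E$. Hence there are an $\epsilon\in\mathcal E$ and a set $I$ of these rounds with
\[
\epsilon\le|\ell'_{s,j}|<2\epsilon\quad(s\in I),\qquad\sum_{s\in I}|\hat\ell_{s,j}|\ge\frac{Z_t}{36L}.
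\]
Put $\sigma=Z_t/(216L\epsilon)$. Then
\[
\sum_{s\in I}\frac1{p_{s,j}}\ge3\sigma,\qquad1\le\frac1{p_{s,j}}\le\frac{Z_t}{\Lambda\epsilon}=\frac\sigma{4L}\quad(s\in I).
\]
In particular $\sigma\ge4L$, so $\tau=\lfloor\sigma\rfloor\ge\sigma/2$. With this $\tau$, no weight indexed by $I$ is truncated in \eqref{eq:test}. So that inequality holds after round $t-1$.

If $\tau>T$, the inequality would also hold with $T$ in place of $\tau$, because $\min(x,T/L)\ge(T/\tau)\min(x,\tau/L)$ for $x\ge0$. This would contradict Lemma~\ref{lem:event}(c). Therefore $(\epsilon,\tau)$ is certified after round $t-1$. It fits $a$, and $32f(\epsilon,\tau)\le32\phi_t\le\beta_t$. Finally, substituting $Z_t\le432L\epsilon\tau$ into \eqref{eq:plow} gives $p_{t,k}\ge2L\beta_t/(n\epsilon\tau)$.

\subsubsection{Proof of Lemma~\ref{lem:clip}}
Write $b=b^k$ and $\bar b=\bar b^k$, and let $h(u)=|\{t:c_{t,k}\le u<b_t\}|$. Then
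\[
\sum_t(\ell'_{t,k}-\ell_{t,k})\le\sum_t\max(b_t-c_{t,k},0)=\int_0^\infty h(u)\,du.
\]
We may assume $b_{(1)}>0$. The range $u<b_{(1)}/T$ contributes at most $b_{(1)}\le F$. Let $r$ be the maximum of the integer-valued function $h$ over $u\ge b_{(1)}/T$, attained at $u_0$. Every round counted by $h(u)$ has $\bar b_t>u$. Therefore
\[
\int_0^\infty h(u)\,du\le F+\int_0^\infty\min\big(r,|\{t:\bar b_t>u\}|\big)\,du=F+\|\bar b\|_{(r)}.
\]
If $r\le16nL$, then $\|\bar b\|_{(r)}\le16L\|a\|_{(n)}\le16L^2F$ by Lemma~\ref{lem:budget}, and we are done.

Suppose $r>16nL$. We show that $r$ is concealable for $(a,\bar b)$. Let $i=\lfloor\log_2u_0\rfloor$, so that $2^i\ge b_{(1)}/(2T)$. The $r$ rounds counted by $h(u_0)$ belong to $U_{k,i}$. By Lemma~\ref{lem:event}(d), one of them, say $t$, has $p_{t,k}\le2L/r<1/(8n)$. Lemma~\ref{lem:explore} supplies a pair that fits $a$ and satisfies
\[
32f(\epsilon,\tau)\le\beta_t\le\frac{n\epsilon\tau}r.
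\]
Moreover, $\beta_t\le nc_{t,k}\le nu_0<n\bar b_{(r)}$. It remains to check $r\le\tau$. Since $f\ge f_0$, the last display gives $r\le\max(n,\sqrt{n\tau})$. As $r>n$, this means $r^2\le n\tau\le r\tau$. All of \eqref{eq:conceal} now holds, so $\|\bar b\|_{(r)}\le P_f(a,\bar b)$.

\section{Proof of Theorems~\ref{thm:low} and~\ref{thm:char}}\label{app:low}
\subsection{Proof of Theorem~\ref{thm:low}}
If no integer is concealable, use the zero sequence. Otherwise, let $r$ attain $P_f(a,b)$, and let $(\epsilon,\tau)$ fit $a$ and satisfy \eqref{eq:conceal}. Write $f=f(\epsilon,\tau)$ and put
\[
\epsilon'=\frac{8rf}{n\tau}\le\frac\epsilon4.
\]
Consider first the sequence in which arms $2,\dots,n$ lose $\epsilon'$ in rounds $1,\dots,\tau$, and all other losses are zero. The algorithm respects $f$, so its expected number of plays of these arms in these rounds is at most $f/\epsilon'=n\tau/(8r)$. Some arm $k\ge2$ therefore has $\sum_{t\le\tau}\Pr(k_t=k)\le\tau/(4r)$. Let $U\subseteq[\tau]$ consist of the $r$ rounds with the smallest values of $\Pr(k_t=k)$. The probability that $k$ is played at least once during $U$ is at most $1/4$.

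Now replace the losses of arm $k$ on $U$ by $-b_{(1)},\dots,-b_{(r)}$. The sorted norms of the new sequence are at most $\max(b_{(i)},\epsilon')$ for $i\le r$, at most $\epsilon'$ for $r<i\le\tau$, and zero afterwards. Since $b\preceq a$ and $\epsilon'\le a_{(\tau)}$, the new sequence lies in $\mathcal L(a,b)$.

Run the algorithm on both sequences with the same randomness. The observations agree until $k$ is first played during $U$, so this event still has probability at most $1/4$. The player's total loss is at least $-\|b\|_{(r)}$ on this event and is non-negative otherwise. Its expectation is thus at least $-\|b\|_{(r)}/4$. By \eqref{eq:conceal}, the total loss of arm $k$ is at most
\[
\epsilon'\tau-\|b\|_{(r)}=\frac{8rf}n-\|b\|_{(r)}\le\frac{rb_{(r)}}4-\|b\|_{(r)}\le-\frac34\|b\|_{(r)}.
\]
Hence $\mathcal R_T\ge\|b\|_{(r)}/2=P_f(a,b)/2$.

\subsection{Proof of Theorem~\ref{thm:char}}
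The function $f_B$ is non-decreasing in each argument because $B$ is monotone. Suppose an algorithm attains $B$. Apply the lower bound of \cite{ACFS02} to the first $\tau$ rounds, with losses scaled by $\epsilon$ and followed by zeros. This gives $f_B\ge f_0$. So $f_B$ is a budget, the algorithm respects it, and Theorem~\ref{thm:low} gives $P_{f_B}\le2B$.

Conversely, assume \eqref{eq:criterion}. If $(\epsilon,\tau)$ fits $a$, then $\epsilon\mathbf 1_{[\tau]}\preceq a$. Hence $F_{f_B}(a)\le20B(a,b)$ for every $b\preceq a$. Since $b^k\preceq a$, Theorem~\ref{thm:up} gives the stated bound.

\section{Proof of the Corollaries}
\subsection{Proof of Corollary~\ref{cor:up}}
Both functions are budgets. A pair that fits $a$ has $\tau\le T_0$, $\tau\epsilon\le\sum_ta_t$ and $\tau\epsilon^2\le\sum_ta_t^2$. This bounds $F_f(a)$ in both cases. Let $r$ be concealable for $b=b^k$, with pair $(\epsilon,\tau)$, and write $f=f(\epsilon,\tau)$.

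In case (i), $r\le n\epsilon\tau/f=\sqrt{n\tau}\le\sqrt{nT_0}$.

In case (ii), $f^2\ge n\epsilon\tau$, so $r\le n\epsilon\tau/f\le f\le nb_{(r)}$. The Cauchy--Schwarz inequality gives
\[
\|b\|_{(r)}^2\le r\sum_{i\le r}b_{(i)}^2\le n\sum_{i\le r}b_{(i)}^3.
\]
Both claims now follow from Theorem~\ref{thm:up}.

\subsection{Proof of Corollary~\ref{cor:low}}
\textbf{(i)} The algorithm respects $f(\epsilon,\tau)=\gamma\epsilon\sqrt{n\tau}$. Put $r=\lfloor\sqrt{nT}/(32\gamma)\rfloor\le T$. Taking $\tau=T$ and $\epsilon$ small enough shows that every $r'\le r$ with $b_{(r')}>0$ is concealable. So $P_f(a,b)\ge\|b\|_{(r)}$, and Theorem~\ref{thm:low} proves the first claim.

For the second, take $b=\mathbf 1_{[r]}$ and $a_t=\max(b_t,\epsilon)$, and let $\epsilon\to0$. The guarantee for signed losses gives $r/2\le\gamma\sqrt{nr}$, that is, $r\le4\gamma^2n$. Hence $\sqrt{nT}/(32\gamma)\le r+1\le5\gamma^2n$, and $\gamma^3\ge\sqrt{T/n}/160$.

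\textbf{(ii)} Let $\psi(x)=x^q+x^{q'}$. If $q\le1$ and $q'\ge3$, then $x+x^2+x^3\le3\psi(x)$ for $x\ge0$, and Corollary~\ref{cor:up}(ii) with $\delta=1/(2T)$ gives the bound.

Conversely, suppose $\mathcal R_T\le\gamma\sqrt{n\sum_t\psi(\|\ell_t\|_\infty)}$ with $1\le\gamma=T^{o(1)}$. Since $\psi(x)\ge x^2$, the function $f(\epsilon,\tau)=\gamma\sqrt{n\tau\psi(\epsilon)}$ is a budget, and the algorithm respects it. For $\epsilon>0$ and $T\ge n$, define
\[
m=\frac{32f(\epsilon,T)}n,\qquad r=\Big\lfloor\frac{\epsilon T}m\Big\rfloor\le T,\qquad b=m\mathbf 1_{[r]},\qquad a_t=\max(b_t,\epsilon).
\]
If $r\ge n$, then $r$ is concealable with the pair $(\epsilon,T)$. Theorem~\ref{thm:low} and the assumed guarantee give
\[
\frac{rm}2\le f(\epsilon,T)+\gamma\sqrt{nr\psi(m)}.
\]
Since $f(\epsilon,T)=nm/32\le rm/4$, this implies
\begin{align}\label{eq:exp}
r\le16\gamma^2n\,\psi(m)/m^2.
\end{align}
For $\epsilon=1$, both $m$ and $r$ are $T^{1/2+o(1)}$, so \eqref{eq:exp} forces $q'\ge3$. If $q>1$, take $\epsilon=T^{-1/q}$. Then $1\le T\psi(\epsilon)\le2$, so $m=\Theta(\gamma)$ and $r=T^{1-1/q-o(1)}$. The right side of \eqref{eq:exp} is $T^{o(1)}$, which is a contradiction for large $T$.

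\end{document}
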